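# Exact μ-stability criteria and undecidability for linear octonion-valued neural networks with unbounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual stability criteria for hypercomplex neural networks with unbounded asynchronous delays are sufficient conditions. We ask when they can be replaced by an exact test. For networks with identity activations and a stable undelayed part, over any finite-dimensional real algebra, one number $\varrho$ decides stability under all such delays and gives the optimal power rate for proportional delays. For real, complex and quaternion weights, $\varrho$ is the Perron root of an explicit $n\times n$ matrix. For layered linear networks (unit decay rates, undelayed connections only from one layer to the next) we also characterize stability under all bounded delays. Both questions are then decidable over these three algebras. Over the octonions both are undecidable, already for rational weights and two layers of undelayed connections. Global power stability is undecidable for octonion networks with tanh activations as well. The cause is non-associativity. For a general unital algebra with rational multiplication table, and algebraic weights, the layered linear problem is decidable, NP-hard or undecidable according as the largest matrix block generated by left multiplications has size one, two or at least three. Decidability for size two is left open.

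## 1. Introduction

Neural networks with complex, quaternion and Clifford-valued states are used to process multidimensional signals, and their stability under transmission delays has been studied at length [1, 2, 3]. Octonion-valued neural networks (OVNNs) were introduced by Popa [4], who also gave matrix inequality criteria for bounded delays [5].

When delays are unbounded, convergence need not be exponential, and the appropriate notion is the $\mu$-stability of Chen and Wang [6]. Wang and Liu [7] proved $\mu$-stability of OVNNs with unbounded asynchronous delays under a weighted diagonal dominance condition. They split each neuron into eight real ones, so that their argument treats octonions and quaternions alike. They left Clifford algebras for further research.

All of these criteria are sufficient only. It is natural to ask for a test that is also necessary, and to ask whether non-associativity changes the problem or only the notation.

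Exact results are known in neighbouring settings. Stability of a linear system for all *constant* delays has a semialgebraic characterization [8]. It is therefore decidable over every algebra, although it is NP-hard [9]. Perron roots give exact criteria for scalar asynchronous iterations [10], for scalar channels perturbed by arbitrary bounded operators [11], and for positive linear systems with unbounded delays [12]. On the negative side, undecidability is known for boundedness of matrix products [13], uniform stability of switched linear systems [14], and stability of polynomial vector fields [15]. The networks considered here have constant coefficients, and only their delays vary.

The contributions of this paper are as follows.

(1) For linear networks with a stable undelayed part we find the exact condition for stability under all unbounded delays, together with the optimal exponent for proportional delays. For layered linear networks we also find the exact condition for all bounded delays. Over $\mathbb R,\mathbb C,\mathbb H$ these conditions involve only a Perron root and a determinant, and they are decidable for layered networks.

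(2) Over $\mathbb O$ both questions are undecidable for layered linear networks of depth two. Depth two is the least possible. For bounded delays, no system of machine-checkable sufficient conditions can even cover all stable networks. Undecidability of power stability extends to tanh activations.

(3) We identify the property of the algebra that separates these cases. This settles decidability of the layered linear problem for all Clifford algebras except five, for which we prove NP-hardness.

Several ideas are borrowed. The number $\varrho$ is a version of the 1-radius of a matrix family, and the use of invariant convex bodies follows Protasov [16]. The encoding of words by $3\times3$ matrices is Paterson's [17]. Kiefer [18] proved that it is undecidable whether a sum of absolute path weights *exceeds* a threshold, by comparing it with a computable sum; see also [19]. We use such a comparison too, but need both directions of the inequality and a small dimension, and we give a construction that provides them.

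Section 2 introduces the model. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The longer proofs are in the appendices.

**Notation 1.** Unless stated otherwise, $|\cdot|$ and $\|\cdot\|$ are Euclidean norms or the induced matrix norms. The spectral radius of $N$ is $\operatorname{spr}N$, and $\operatorname{conv}$ denotes the convex hull.

**Notation 2.** The letters $c,C$ denote positive constants that may change from line to line.

## 2. Problem model and preliminaries

Let $\mathbb A=\mathbb R^m$ be a real algebra with unit, not necessarily associative. Write $L_a$ for the matrix of $x\mapsto ax$. In $\mathbb R,\mathbb C,\mathbb H,\mathbb O$ we have $|ax|=|a||x|$, so $L_a$ is $|a|$ times an orthogonal matrix. In the first three we also have $L_aL_b=L_{ab}$. For $\mathbb O$ we use the standard basis $e_0=1,e_1,\dots,e_7$, with the multiplication table of [7].

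The first part of the next lemma is classical [20].

**Lemma 1.** *Every rational skew-symmetric $8\times8$ matrix is a rational linear combination of the matrices $L_{e_i}L_{e_j}$, $0\le i<j\le7$. For every rational $4\times4$ matrix $M$, the matrix $\operatorname{diag}(M,0)$ is a product of three rational skew-symmetric matrices. The leftmost factor is linear in $M$ and the other two are fixed.*

*Proof.* Polarizing $|ax|=|a||x|$ shows that $L_{e_1},\dots,L_{e_7}$ are skew-symmetric, orthogonal and anticommuting. Hence the 28 listed matrices are skew-symmetric.

The product of two different ones is, up to sign, a product of $k$ distinct matrices $L_{e_i}$ with $i\ge1$, where $1\le k\le4$. It anticommutes with one of its factors if $k$ is even, and with an absent $L_{e_i}$ if $k$ is odd. So its trace is zero. The 28 matrices are therefore an orthogonal basis of the skew-symmetric matrices.

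Finally, take a rational $4\times 4$ matrix $J$ with $J^T=-J$ and $J^2=-I$. Then
$$
\begin{pmatrix}M&0\\0&0\end{pmatrix}=
\begin{pmatrix}0&M\\-M^T&0\end{pmatrix}
\begin{pmatrix}0&-J\\-J&0\end{pmatrix}
\begin{pmatrix}J&0\\0&0\end{pmatrix}.\qquad\square
$$

Consider the network of [7], with zero external input and with states and weights in $\mathbb A$:
$$
\dot w_p(t)=-d_pw_p(t)+\sum_{q=1}^na_{pq}f(w_q(t))+\sum_{q=1}^nb_{pq}f\big(w_q(t-\tau_{pq}(t))\big),\quad p=1,\dots,n.\tag{1}
$$
Here $d_p>0$. The initial time is any $t_0\ge1$. The initial function $\phi$ is bounded and continuous on $(-\infty,t_0]$, with supremum norm $\|\phi\|$.

The network is *linear* if $f$ is the identity. In Theorem 5, $f$ applies $\tanh$ to each real coordinate. Both activations satisfy the hypothesis of [7].

**Assumption 1.** The delays $\tau_{pq}:[t_0,\infty)\to[0,\infty)$ are continuous, and $t-\tau_{pq}(t)\to\infty$. Such delays are called *admissible*. As in [7], no bound is placed on their rate of change.

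Let $\mathbf A=(L_{a_{pq}})$, $\mathbf B=(L_{b_{pq}})$ and $\mathbf D=\operatorname{diag}(d_pI_m)$. Write $B_{pq}=L_{b_{pq}}$, and let $K_{rp}(s)$ be the $m\times m$ blocks of $K(s)=e^{s(\mathbf A-\mathbf D)}$.

**Assumption 2.** The matrix $\mathbf A-\mathbf D$ is Hurwitz.

This assumption is already necessary for stability of the linear network under all constant delays [8].

**Definition 1.** Fix $\omega\in(0,1)$. Network (1) has property

- **(U)** if, for all admissible delays, every solution tends to $0$;
- **(P)** if, for all admissible delays with $\tau_{pq}(t)\le\omega t$, there are $W,\gamma>0$ such that every solution satisfies $\|w(t)\|\le W\|\phi\|t^{-\gamma}$;
- **(B)** if, for all bounded admissible delays, every solution tends to $0$.

Property (P) is global power stability, that is, $\mu$-stability with $\mu(t)=t^\gamma$.

**Definition 2.** The network is *layered of depth $\ell$* if all $d_p=1$ and the neurons have levels in $\{0,\dots,\ell\}$ such that $a_{pq}\ne0$ only when $\operatorname{lev}p=\operatorname{lev}q+1$. The delayed connections are unrestricted.

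A layered network satisfies Assumption 2. With $Y=(I-\mathbf A)^{-1}$ and $j=\operatorname{lev}r-\operatorname{lev}p$, we have
$$
K_{rp}(s)=\frac{s^je^{-s}}{j!}\,Y_{rp}\quad(j\ge0),\qquad K_{rp}(s)=Y_{rp}=0\quad(j<0).\tag{2}
$$

**Definition 3.** Under Assumption 2, put
$$
\Gamma_k=\sum_{r_0,\dots,r_k}\ \sum_{p_1,\dots,p_k}\int_{[0,\infty)^k}\big\|K_{r_0p_1}(s_1)B_{p_1r_1}\cdots K_{r_{k-1}p_k}(s_k)B_{p_kr_k}\big\|\,ds .
$$
Since $\Gamma_{k+l}\le\Gamma_k\Gamma_l$, the *delay gain*
$$
\varrho=\lim_k\Gamma_k^{1/k}=\inf_k\Gamma_k^{1/k}
$$
exists.

## 3. Main results

### 3.1. Exact criteria for linear networks

**Theorem 1.** *Let network (1) be linear and satisfy Assumption 2. Then*
$$
\mathrm{(U)}\iff\mathrm{(P)}\iff\varrho<1 .
$$
*More precisely, the following hold.*

*(i) Let the delays be admissible. Let $\mu>0$ be nondecreasing and locally Lipschitz, with*
$$
\dot\mu(t)/\mu(t)\to0,\qquad\limsup_{t\to\infty}\frac{\mu(t)}{\mu(t-\tau_{pq}(t))}\le1+\beta\quad\text{for all }p,q.
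$$
*If $(1+\beta)\varrho<1$, there is $W$ such that every solution satisfies $\|w(t)\|\le W\|\phi\|/\mu(t)$.*

*(ii) If $0<\varrho\le1$, put $\gamma^*=\ln\varrho/\ln(1-\omega)$. There are admissible delays with $\tau_{pq}(t)\le\omega t$ and a solution such that $\limsup_{t\to\infty}t^{\gamma^*}\|w(t)\|>0$.*

*(iii) If $\varrho>1$, there are bounded admissible delays with an unbounded solution.*

The proof is given in Appendix A. Taking $\mu(t)=t^\gamma$ in (i) gives the optimal rate.

**Corollary 1.** *In Theorem 1, let $0<\varrho<1$. The supremum of the exponents $\gamma$ that are valid in (P) for all delays $\tau_{pq}(t)\le\omega t$ equals $\ln\varrho/\ln(1-\omega)$.*

Bounded and unbounded delays can thus give different answers only when $\varrho=1$. The next theorem settles this case for layered networks.

**Theorem 2.** *A layered linear network has property (B) if and only if*
$$
\varrho\le1\quad\text{and}\quad\det(I-\mathbf A-\mathbf B)\ne0.
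$$

The proof is given in Appendix B.

### 3.2. Real, complex and quaternion networks

**Theorem 3.** *Let $\mathbb A$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and let Assumption 2 hold. Put $A=(a_{pq})\in\mathbb A^{n\times n}$ and $D=\operatorname{diag}(d_p)$. Then*
$$
\varrho=\operatorname{spr}N,\qquad N_{rq}=\sum_p|b_{pq}|\int_0^\infty\big|(e^{s(A-D)})_{rp}\big|\,ds.\tag{3}
$$
*For layered networks, $N=|(I-A)^{-1}|\,(|b_{pq}|)$, with moduli taken entrywise. For layered linear networks with rational weights, (U), (P) and (B) are decidable. They are also decidable over $\mathbb O$ for depth at most one, where $N=(I+|A|)(|b_{pq}|)$.*

*Proof.* By associativity, $K_{rp}(s)$ is left multiplication by $(e^{s(A-D)})_{rp}$. Every factor in Definition 3 is therefore a multiple of an orthogonal matrix, and the norm of each product is the product of the norms. Thus $\Gamma_k$ is the sum of the entries of $N^k$, which gives (3).

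The layered formula follows from (2). Over $\mathbb O$ with depth at most one, $Y=I+\mathbf A$ again has left multiplications as its blocks, so the same argument applies.

In the layered cases $N$ has computable real algebraic entries, so $\operatorname{spr}N$ can be compared exactly with $1$. Now apply Theorems 1 and 2. $\square$

### 3.3. Octonion networks

**Theorem 4.** *Each of (U), (P) and (B) is undecidable for layered linear OVNNs of depth two with rational weights. Moreover, the set of such networks with property (B) is not recursively enumerable.*

The proof is given in Appendix C.

**Corollary 2.** *Consider any sufficient condition for (B) that asks for a finite certificate which an algorithm can verify. Some layered linear OVNN of depth two with rational weights has property (B) and has no certificate.*

Otherwise a search through all certificates would enumerate the networks with property (B). The corollary applies to any effectively given family of weighted norm conditions, linear matrix inequalities or sum-of-squares conditions, of unrestricted size.

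**Remark 1.** Property (U) does have a complete sequence of sufficient conditions, namely $\Gamma_k<1$ for $k=1,2,\dots$. Each is decidable for layered rational networks by (2). By Theorem 4, no computable function of the network bounds the index $k$ that is needed.

The obstruction persists for a bounded sigmoidal activation.

**Theorem 5.** *Property (P) is undecidable for layered OVNNs of depth two with rational weights and coordinatewise $\tanh$ activation.*

The proof is given in Appendix D.

### 3.4. General algebras

Let $\mathcal M$ be the associative matrix algebra generated by all $L_a$, $a\in\mathbb A$. By the theorems of Wedderburn and Frobenius [21],
$$
\mathcal M/\operatorname{rad}\mathcal M\cong\bigoplus_iM_{k_i}(\mathbb D_i),\qquad\mathbb D_i\in\{\mathbb R,\mathbb C,\mathbb H\},
$$
and $\mathcal M$ contains a subalgebra isomorphic to this quotient. Put $\kappa(\mathbb A)=\max_ik_i$.

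If $\mathbb A$ is associative, then $\mathcal M\cong\mathbb A$. Thus $\kappa(\mathbb H)=1$. By contrast $\kappa(\mathbb O)=8$, by Lemma 1 and because the skew-symmetric matrices generate $M_8(\mathbb R)$.

**Theorem 6.** *Fix a finite-dimensional unital real algebra $\mathbb A$ with rational multiplication table. For layered linear networks whose weights have real algebraic coordinates, each of (U), (P) and (B) is*

*(i) decidable if $\kappa(\mathbb A)=1$, in which case $\varrho$ is the largest of at most $m$ Perron roots of $n\times n$ matrices;*

*(ii) NP-hard and coNP-hard if $\kappa(\mathbb A)=2$;*

*(iii) undecidable if $\kappa(\mathbb A)\ge3$.*

The proof is given in Appendix E. The classification of real Clifford algebras gives the following.

**Corollary 3.** *For Clifford algebras of nondegenerate forms, the problems in Theorem 6 are decidable for*
$$
\mathbb R,\quad\mathbb C,\quad\mathbb H,\quad\mathbb R\oplus\mathbb R,\quad\mathbb H\oplus\mathbb H.
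$$
*They are NP-hard for*
$$
M_2(\mathbb R),\quad M_2(\mathbb C),\quad M_2(\mathbb H),\quad M_2(\mathbb R)\oplus M_2(\mathbb R),\quad M_2(\mathbb H)\oplus M_2(\mathbb H).
$$
*They are undecidable for all the others, in particular for every Clifford algebra with at least six generators.*

## 4. Numerical examples

Both examples are computed exactly.

### 4.1. The same weights over $\mathbb H$ and over $\mathbb O$

For real $b$, consider the network of depth two
$$
\begin{aligned}
\dot w_1&=-w_1+b\,w_4(t-\tau(t)),&\dot w_2&=-w_2+e_2w_1,\\
\dot w_3&=-w_3+w_1,&\dot w_4&=-w_4+e_1w_2-e_3w_3 .
\end{aligned}\tag{4}
$$
Here $Y_{41}=L_{e_1}L_{e_2}-L_{e_3}$. With quaternion states this matrix vanishes. Then $\varrho=0$, and (U) holds for every $b$.

With octonion states, the multiplication table gives $Y_{41}=-2L_{e_3}\Pi$, where $\Pi$ is the orthogonal projection onto the span of $e_4,\dots,e_7$. Hence $Y_{41}^2=-4\Pi$ and $\varrho=2|b|$.

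- For $b=1/4$ and $\tau(t)\le0.2t$, the optimal exponent is $\ln2/\ln1.25\approx3.106$.
- For $b=1/2$, the eigenvalues of $bY_{41}$ are $0$ and $\pm i$, so the origin is the only equilibrium. Property (B) holds and (U) fails.
- For $b>1/2$, some bounded delay produces an unbounded solution.

### 4.2. Norms do not determine the octonion gain

Join two copies of (4) in a ring, so that the first neuron of each copy reads the fourth neuron of the other. Again $\varrho=2|b|$.

Now replace $-e_3$ by $e_3$ in one copy. Its matrix $Y_{41}$ becomes $2L_{e_3}(I-\Pi)$. The product around the ring vanishes, so $\varrho=0$. Yet all the numbers $\|K_{rp}(s)\|$ and $|b_{pq}|$ are unchanged. No formula that uses only these norms, as (3) does, can hold over $\mathbb O$.

## 5. Conclusion

For layered linear networks, stability under arbitrary asynchronous delays has a finite exact test over $\mathbb R$, $\mathbb C$ and $\mathbb H$, and has none over $\mathbb O$. A multiplicative norm is not enough for such a test. Parallel undelayed paths add products of left multiplications, and over the octonions these sums can encode arbitrary small matrices.

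Two limits should be noted. The exact criteria concern linear networks, and Theorem 5 is our only result for a nonlinear activation. Also, we do not determine whether the case $\kappa=2$ is decidable. Mortality of $2\times2$ integer matrices has recently been shown to be undecidable [22], but our reduction needs a third coordinate.

## Appendix A: Proof of Theorem 1

Write $\theta_{pq}(t)=t-\tau_{pq}(t)$.

**Step 1: invariant seminorms.** For an $n$-tuple $h=(h_r)$ of sublinear functions on $\mathbb R^m$, define
$$
(\mathcal Th)_r(\xi)=\sum_{p,q}\int_0^\infty h_q\big(B_{pq}^TK_{rp}(s)^T\xi\big)\,ds .
$$
The map $\mathcal T$ is additive, positively homogeneous and monotone. It is continuous for uniform convergence on the unit sphere, and it preserves tuples of seminorms.

Let $h^0_r(\xi)=|\xi|$. Let $\Lambda(h)$ be the sum over $r$ of the mean of $h_r$ on the unit sphere. A seminorm with maximum $M$ on the sphere dominates $|\langle x,\cdot\rangle|$ for some $x$ with $|x|=M$. Its mean is therefore at least $cM$. It follows that
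$$
c\,\Gamma_k\le\Lambda(\mathcal T^kh^0)\le\Gamma_k.\tag{5}
$$

For $z>\varrho$, the tuple $h^{(z)}=\sum_{k\ge0}z^{-k}\mathcal T^kh^0$ thus exists and satisfies
$$
h^{(z)}\ge h^0,\qquad\mathcal Th^{(z)}=z\,(h^{(z)}-h^0).\tag{6}
$$
Suppose $\varrho>0$. Since $\Gamma_k\ge\varrho^k$, we have $\Lambda(h^{(z)})\to\infty$ as $z\downarrow\varrho$. The tuples of seminorms with $\Lambda=1$ form a compact set. A limit point of $h^{(z)}/\Lambda(h^{(z)})$ is therefore a tuple of seminorms with
$$
h\ne0,\qquad\mathcal Th=\varrho h.\tag{7}
$$

**Step 2: proof of (i).** Choose $z>\varrho$ with $(1+\beta)z<1$. Let $|\cdot|_r$ be the norm dual to $h^{(z)}_r$. By (6) and the exponential decay of $K$, there are $\alpha>0$ and $\lambda<1$ such that $e^{\alpha s}K(s)$ is bounded and
$$
(1+\beta+\alpha)\sum_{p,q}\int_0^\infty e^{\alpha s}h_q^{(z)}\big(B_{pq}^TK_{rp}(s)^T\xi\big)\,ds\le\lambda h_r^{(z)}(\xi)
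$$
for all $r$ and $\xi$.

Choose $T$ such that, for $t\ge T$,
$$
\theta_{pq}(t)\ge t_0,\qquad\dot\mu(t)\le\alpha\mu(t),\qquad\mu(t)\le(1+\beta+\alpha)\,\mu(\theta_{pq}(t)).
$$
For $t\ge T$, variation of constants gives
$$
w_r(t)=\big(K(t-T)w(T)\big)_r+\sum_{p,q}\int_0^{t-T}K_{rp}(s)B_{pq}\,w_q(\theta_{pq}(t-s))\,ds.\tag{8}
$$
Put $R(t)=\max_r\max_{t_0\le s\le t}\mu(s)|w_r(s)|_r$. Pairing (8) with vectors $\xi$ such that $h_r^{(z)}(\xi)\le1$ yields
$$
\mu(t)|w_r(t)|_r\le C\|w(T)\|+\lambda R(t).
$$
Gronwall's inequality bounds the solution on $[t_0,T]$ by $C\|\phi\|$. Hence $R(t)\le C\|\phi\|+\lambda R(t)$, which proves (i).

**Step 3: one stage of the destabilizing construction.** Let $\varrho>0$ and take $h$ from (7). Let $C_r$ be the symmetric compact convex set with support function $h_r$, and let $V_r$ be its span. Choose $c_0\in(0,1]$ such that each $C_r$ contains the ball of radius $c_0$ in $V_r$.

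If $\xi\perp V_r$, then $(\mathcal Th)_r(\xi)=0$. Therefore
$$
K_{rp}(s)B_{pq}V_q\subset V_r\qquad(s\ge0).\tag{9}
$$
Moreover,
$$
\varrho C_r=\Big\{\sum_{p,q}\int_0^\infty K_{rp}(s)B_{pq}\,y_{pq}(s)\,ds:\ y_{pq}\text{ measurable with values in }C_q\Big\}.\tag{10}
$$
Indeed, the right side is convex, is compact by weak-* compactness, and has support function $(\mathcal Th)_r$.

For $\delta\in(0,1/2]$ set $T(\delta)=C_*\delta^{-m-1}$, with $C_*\ge1$ large. Take numbers $\delta_k\in(0,1/2]$, put $T_k=T(\delta_k)$, and take times with $t_{k+1}-t_k\ge T_{k+1}$. Set
$$
J_k=[t_k-T_k,t_k],\qquad R_0=1,\qquad R_{k+1}=(1-\delta_{k+1})\varrho R_k.
$$
We construct delays and a solution such that
$$
\|w(t_k)\|\le R_k,\qquad\operatorname{conv}w_q(J_k)\supset R_kC_q\quad\text{for all }q.\tag{11}
$$
For $k=0$, choose $\phi_q$ with values in $V_q$, with $\phi(t_0)=0$, and with the required convex hull. By (8) with $T=t_0$ and by (9), each $w_q$ will remain in $V_q$.

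Suppose (11) holds for $k$, and write $R=R_k$ and $\delta=\delta_{k+1}$. First treat the delayed readings $w_q(\theta_{pq}(t))$ on $[t_k,t_{k+1}]$ as free measurable inputs with values in $RC_q$.

In each $C_r$ choose a $(c_0\delta/2)$-dense set of at most $C\delta^{-m}$ points. Give each chosen point $x\in C_r$ a time slot of length $L$. During that slot, apply $R$ times the functions $y_{pq}|_{[0,L]}$ that represent $\varrho x$ in (10), in reversed time. At the end of the slot,
$$
|w_r-\varrho Rx|\le CRe^{-cL}.
$$
Add a last slot with zero input, at whose end $\|w\|\le CRe^{-cL}$.

With $L=C\ln(1/\delta)$, all these errors are at most $c_0\delta\varrho R/4$. If $C_*$ is large, the slots have total length at most $T(\delta)$. Place them at the end of $[t_k,t_{k+1}]$ and use zero input before them.

Next we realize the inputs by delays. By (11), each input takes values in $\operatorname{conv}w_q(J_k)$. Divide time into short intervals, and write the mean of the input on each as a convex combination of points of $w_q(J_k)$. Read these points for the corresponding fractions of time. This exhibits the input as a weak-* limit of functions $w_q(\theta_{pq}(t))$, with $\theta_{pq}$ piecewise constant and valued in $J_k$.

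After a change on a set of arbitrarily small measure, we may assume the following, where $t_{-1}=t_0-T_0$:

- $\theta_{pq}$ is continuous, $\theta_{pq}(t_k)=t_{k-1}$ and $\theta_{pq}(t_{k+1})=t_k$;
- $\theta_{pq}(t)\in[t_{k-1},t_k]$ throughout, and $\theta_{pq}(t)\in J_k$ for $t\ge t_k+1$.

The end values make consecutive stages join continuously. Only values up to time $t_k$ are read, so (8) gives the solution explicitly. Weak-* convergence then implies convergence at the finitely many slot ends. We can thus keep all errors below $c_0\delta\varrho R/2$.

Each point of $\varrho RC_r$ is now within $c_0\delta\varrho R$ of a point of $w_r(J_{k+1})$. The difference lies in $V_r$, hence in $\delta\varrho RC_r$. So the support function of $w_r(J_{k+1})$ is at least $(1-\delta)\varrho Rh_r$. Also $\|w(t_{k+1})\|\le\delta\varrho R/2\le R_{k+1}$. This proves (11) for $k+1$.

Since some $C_q$ is nonzero, (11) gives $\max_{J_k}\|w\|\ge cR_k$.

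**Step 4: proof of (ii) and (iii).** If $\varrho>1$, take a constant $\delta_k=\delta$ with $(1-\delta)\varrho>1$, and take $t_k=t_0+kT(\delta)$. The delays are at most $2T(\delta)$, and $R_k\to\infty$. This proves (iii). If $t_0\ge2T(\delta)/\omega$, these delays also satisfy $\tau_{pq}(t)\le\omega t$.

If $0<\varrho\le1$, take $\delta_k=(k+2)^{-2}$ and $t_{k+1}=(t_k-T_k)/(1-\omega)$. The numbers $T_k$ grow polynomially. So, for large $t_0$,
$$
(1-\omega)^kt_k=t_0-\sum_{j<k}(1-\omega)^jT_j\in[t_0/2,t_0],\qquad t_{k+1}-t_k\ge T_{k+1}.
$$
Readings in $J_k$ satisfy $\theta_{pq}(t)\ge(1-\omega)t_{k+1}$. Readings during the first unit of a stage $k\ge1$ satisfy $\theta_{pq}(t)\ge t_{k-1}\ge(1-\omega)(t_k+1)$. Hence $\tau_{pq}(t)\le\omega t$ throughout.

Finally, $R_k\ge c\varrho^k\ge c\,t^{-\gamma^*}$ for $t\in J_k$. This proves (ii).

**Step 5: the equivalences.** By Step 4, both (U) and (P) fail when $\varrho\ge1$. Let $\varrho<1$. Then (P) follows from (i) with $\mu(t)=t^\gamma$ and small $\gamma$.

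For (U), take any admissible delays. Choose $s_0=t_0$ and $s_{k+1}\ge s_k+1$ such that all $\theta_{pq}(t)\ge s_k$ for $t\ge s_{k+1}$. The piecewise linear function with $\mu(s_k)=k+1$ tends to infinity and satisfies the hypotheses of (i) with $\beta=0$. $\square$

## Appendix B: Proof of Theorem 2

If $\varrho>1$, property (B) fails by Theorem 1. If the determinant vanishes, there is a nonzero constant solution, and (B) fails again.

Conversely, let $\varrho\le1$. Suppose that some solution with delays at most $\tau$ does not tend to zero. We produce a nonzero equilibrium.

**Step 1: relaxed solutions.** Call a bounded function $w$ on $(-\infty,0]$ a *relaxed solution* if there are measurable functions $y_{pq}$ such that
$$
w_r(t)=\sum_{p,q}\int_0^\infty K_{rp}(s)B_{pq}\,y_{pq}(t-s)\,ds,\qquad y_{pq}(t)\in\operatorname{conv}w_q([t-\tau,t])\ \text{ a.e.}\tag{12}
$$
Such a function is Lipschitz. Conditions (12) are preserved when uniformly bounded $w$ converge locally uniformly and the $y_{pq}$ converge weak-*. For the second condition, write it as
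$$
\langle\xi,y_{pq}(t)\rangle\le\max_{[t-\tau,t]}\langle\xi,w_q\rangle
$$
for a countable dense set of $\xi$.

For the given solution there are times $t_j\to\infty$ with $\|w(t_j)\|\ge c\sup_{s\le t_j}\|w(s)\|>0$. This is clear if the solution is bounded, and otherwise we take times of new maxima. Shift $t_j$ to $0$, divide by the supremum, and pass to a subsequence. By (8), the limit is a nonzero relaxed solution.

Among all nonzero relaxed solutions, choose $w$ minimizing the sum over $r$ of the dimension of the affine hull of the range of $w_r$. We show that $w$ is constant.

**Step 2: a direction of equality.** Put
$$
h_r(\xi)=\sup_{t\le0}\langle\xi,w_r(t)\rangle,\qquad v_r(\xi)=h_r(\xi)+h_r(-\xi).
$$
By (12), $h\le\mathcal Th$. Hence the seminorms $v_r$ satisfy $v\le\mathcal Tv$. Suppose $v\neq0$. We claim that
$$
v_r(\xi)=(\mathcal Tv)_r(\xi)>0\quad\text{for some }r,\xi.\tag{13}
$$

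Both seminorms descend to the quotient by the kernel of $(\mathcal Tv)_r$. If (13) failed, compactness of the unit spheres of these quotients would give $(1+\epsilon)v\le\mathcal Tv$ for some $\epsilon>0$. Then $(1+\epsilon)^kv\le\mathcal T^kv\le C\mathcal T^kh^0$ for all $k$. By (5) this gives $\varrho\ge1+\epsilon$, a contradiction.

By (13), $h_r=(\mathcal Th)_r$ at both $\xi$ and $-\xi$. Choose the sign of $\xi$ so that $h_r(\xi)>0$.

**Step 3: reduction of the dimension.** Shift $w$ along times at which $\langle\xi,w_r\rangle$ approaches its supremum, and pass to a limit $(\tilde w,\tilde y)$. This is a relaxed solution whose range lies in the closure of the range of $w$. It satisfies
$$
\langle\xi,\tilde w_r(0)\rangle=h_r(\xi)=\sum_{p,q}h_q(\xi_{pq}),\qquad\xi_{pq}=B_{pq}^TY_{rp}^T\xi .
$$
We have $\langle\xi_{pq},\tilde y_{pq}\rangle\le h_q(\xi_{pq})$ almost everywhere. The scalar factors in (2) are strictly positive probability densities on $(0,\infty)$. So (12) at $t=0$ forces equality almost everywhere, for all $p,q$.

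Using (12) again, $\langle\xi,\tilde w_r(t)\rangle=h_r(\xi)>0$ for all $t\le0$. Thus $\tilde w\ne0$. The functional $\xi$ is constant on the range of $\tilde w_r$ and is not constant on that of $w_r$. This contradicts minimality.

Therefore $w$ is a nonzero constant. Then $y_{pq}=w_q$, and (12) reads $w=(I-\mathbf A)^{-1}\mathbf Bw$. So the determinant vanishes. $\square$

## Appendix C: Proof of Theorem 4

**Step 1: networks from matrix graphs.** This step works over any algebra $\mathbb A$. Fix $\ell\ge2$. Take a finite directed multigraph with a distinguished vertex $o$, in which each edge $e$ carries a matrix
$$
X_e=\sum_jL_{a_{e,j,\ell}}\cdots L_{a_{e,j,1}}.
$$
Build a layered network of depth $\ell$ as follows.

- Each vertex is a neuron of level $\ell$.
- Each edge $e:u\to v$ has an input neuron of level $0$, which reads $u$ through a delayed connection of weight $1$.
- For each $j$, an undelayed chain with weights $a_{e,j,1},\dots,a_{e,j,\ell}$ leads from this input neuron to $v$ through $\ell-1$ new neurons.

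The block of $Y$ from the input neuron to $v$ is then $X_e$.

For a path $\pi$ in the graph, let $|\pi|$ be its length and $X_\pi$ its matrix product, with later edges on the left. A *return* is a path of positive length from $o$ to $o$ with no intermediate visit to $o$. We require two conditions, where $\|\cdot\|_\infty$ is the matrix norm induced by the maximum norm.

- **(H1)** The matrix $Z=\big(\|L_{a_{pq}}\|_\infty+\|L_{b_{pq}}\|_\infty\big)_{p,q\ne o}$, indexed by neurons, has $\operatorname{spr}Z<1$.
- **(H2)** There is a matrix $E=E^2\ne0$ such that every return has $X_\pi=\chi(\pi)E$ with $\chi(\pi)\in\mathbb R$. At least one $\chi(\pi)$ is negative.

Put $S=\sum_{\text{returns}}|\chi(\pi)|$. This sum is finite by (H1).

**Lemma 2.** *Under (H1) and (H2), the linear network has (U) and (P) if and only if $S<1$. It has (B) if and only if $S\le1$.*

*Proof.* Let $\Gamma'_k=\sum_{|\pi|=k}\|X_\pi\|$, summed over all paths of the graph. In a nonzero term of Definition 3, the $p_i$ are input neurons and $r_1,\dots,r_k$ are vertices. So (2) gives $\Gamma_k'\le\Gamma_k\le C\Gamma'_{k-1}$.

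For $z\ge1$ let $S(z)=\sum_{\text{returns}}z^{-|\pi|}|\chi(\pi)|$. Cut each path at its visits to $o$. By (H1), the paths with no intermediate visit to $o$ have finite total norm. The paths from $o$ to $o$ contribute exactly $\|E\|\sum_{j\ge1}S(z)^j$ to $\sum_{k\ge1}z^{-k}\Gamma_k'$. Since $\Gamma_k\ge\varrho^k$, we obtain
$$
\varrho<z\iff\sum_kz^{-k}\Gamma_k<\infty\iff S(z)<1.
$$
The function $S(z)$ is continuous and strictly decreasing. Hence $\varrho<1$ exactly when $S<1$, and $\varrho\le1$ exactly when $S\le1$.

At an equilibrium, (H1) allows us to eliminate all neurons other than $o$ by a Neumann series. This gives $w_o=\big(\sum\chi(\pi)\big)Ew_o$. If $S\le1$, then $\sum\chi(\pi)<1$ by (H2). Applying $E$ gives $Ew_o=0$, so $w_o=0$ and then $w=0$. Theorems 1 and 2 finish the proof. $\square$

**Step 2: a graph that counts solutions of a word equation.** Post's correspondence problem takes a finite alphabet $\Sigma$ and two morphisms $\lambda_1,\lambda_2:\Sigma^*\to\{1,2\}^*$. It asks whether $\lambda_1(u)=\lambda_2(u)$ for some nonempty word $u$. This problem is undecidable [23]. The solvable instances are recursively enumerable, so the unsolvable ones are not.

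Let $x(u)$ and $y(u)$ be the integers with ternary expansions $\lambda_1(u)$ and $\lambda_2(u)$. Put
$$
P(u)=3^{|\lambda_1(u)|},\qquad Q(u)=3^{|\lambda_2(u)|},\qquad z(u)=x(u)-y(u).
$$
Then $-Q<z<P$. Since the digit $0$ is not used, $z(u)=0$ exactly when $\lambda_1(u)=\lambda_2(u)$.

Fix a sign $\sigma\in\{-1,1\}$ and a small rational $\epsilon>0$. Put $c_{\pm1}=1+\sigma/2$ and $c_0=1-\sigma$. For a letter $a$ and integers $i,j$, let
$$
M(a,i,j)=\epsilon\begin{pmatrix}P(a)&0&x(a)-i\\0&Q(a)&y(a)-j\\0&0&1\end{pmatrix}.
$$

The graph has vertices $o,v_1,v_2,v_3$. There is one edge from $o$ to each other vertex, with matrix $E=\operatorname{diag}(0,0,1)$. The remaining edges are listed in the table, where $a$ runs over $\Sigma$. The matrix of an edge to $o$ has the stated third row, and its other rows are zero.

| Vertex | Loops | Edges to $o$ |
|---|---|---|
| $v_1$ | $M(a,i,0)$ for $0\le i<P(a)$ | $(1,-1,-2)$ |
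| $v_2$ | $M(a,0,j)$ for $0\le j<Q(a)$ | $(1,-1,2)$ |
| $v_3$ | $M(a,0,0)$ | $c_k\,(1,-1,-k)$ for $k=-1,0,1$ |

Every return has a product of the form $\chi E$. Consider the returns whose loops spell a given word $u=a_1\cdots a_l$, possibly empty.

At $v_1$, the loops send $(0,0,1)^T$ to $\epsilon^l(x(u)-k,\,y(u),\,1)^T$, where
$$
k=\sum_si_s\,P(a_{s+1}\cdots a_l).
$$
This is a mixed-radix expansion, so $k$ takes each value in $\{0,\dots,P(u)-1\}$ exactly once. The same argument applies at $v_2$. The values of $\chi/\epsilon^l$ are therefore

- $z-k$ for $2\le k\le P+1$, at $v_1$;
- $z-k$ for $-Q-1\le k\le-2$, at $v_2$;
- $c_k(z-k)$ for $k=-1,0,1$, at $v_3$.

The empty word at $v_1$ gives a negative value, so (H2) holds.

For integer $z$ we have $\tfrac12|z+1|-|z|+\tfrac12|z-1|=\mathbf 1_{z=0}$. Hence the absolute values of the listed numbers add up to
$$
\Psi+\sigma\mathbf 1_{z=0},\tag{14}
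$$
where, because $-Q<z<P$,
$$
\Psi=\sum_{k=-Q-1}^{P+1}|z-k|=\frac{(z+Q+1)(z+Q+2)+(P+1-z)(P+2-z)}2 .
$$

The polynomial $\Psi$ can be summed exactly over all words. The vector $\mathbf v(u)=(x,y,P,Q,1)^T$ satisfies $\mathbf v(ua)=G_a\mathbf v(u)$, for explicit nonnegative integer matrices $G_a$. Also $\Psi(u)$ is a fixed rational linear function of $\mathbf v(u)\otimes\mathbf v(u)$. Put $G=\sum_aG_a\otimes G_a$. If $\epsilon\|G\|_\infty<1$, then
$$
\sum_u\epsilon^{|u|}\,\mathbf v(u)\otimes\mathbf v(u)=(I-\epsilon G)^{-1}\big(\mathbf v(\varnothing)\otimes\mathbf v(\varnothing)\big).
$$
So $S_0=\sigma+\sum_u\epsilon^{|u|}\Psi(u)$ is a computable rational number. It is positive, since $\Psi(\varnothing)=6$.

Divide the matrices of the edges into $o$ by $S_0$. By (14), and since $z(\varnothing)=0$,
$$
S=1+\frac\sigma{S_0}\sum_{\substack{u\ne\varnothing\\ \lambda_1(u)=\lambda_2(u)}}\epsilon^{|u|}.\tag{15}
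$$

**Step 3: realization over the octonions.** Pad each $3\times3$ matrix with zeros to size $8\times8$. Replace each edge by a path of three edges, carrying the skew-symmetric factors of Lemma 1. The returns and their values $\chi$ are unchanged.

By Lemma 1, Step 1 applies with $\ell=2$ and rational octonion weights. Place each rational coefficient on the last weight of its chain. The division by $S_0$ then affects only weights entering $o$, so it does not affect $Z$.

Every cycle of neurons that avoids $o$ contains a weight proportional to $\epsilon$. Thus $Z$ tends to a nilpotent matrix as $\epsilon\to0$. By repeatedly halving $\epsilon$, we find a value for which both (H1) and $\epsilon\|G\|_\infty<1$ hold.

Now apply Lemma 2 and (15). For $\sigma=-1$, the network has (U) and (P) exactly when the instance is solvable. For $\sigma=1$, it has (B) exactly when the instance is unsolvable. This proves Theorem 4. $\square$

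## Appendix D: Proof of Theorem 5

In this appendix $|\cdot|$ is the maximum norm on $\mathbb R^8$. Take the OVNN of Appendix C with $\sigma=-1$, so that $S\le1$ and $\|E\|_\infty=1$.

Multiply the weights leaving $o$ by a rational $\eta>0$, and the weights entering $o$ by $1/\eta$. This changes neither $Z$ nor the values $\chi(\pi)$. We compute an $\eta$ for which the tanh network has (P) exactly when $S<1$. By (15), this proves the theorem.

**Necessity.** Suppose the tanh network has (P). Divide its solution with initial function $\delta\phi$ by $\delta$, and let $\delta\to0$. By Gronwall's inequality, the quotient converges on compact intervals to the solution of the linear network. So the linear network has (P), and $S<1$ by Lemma 2.

**Sufficiency.** Let $\tau_{pq}(t)\le\omega t$. In the integrated equations, each connection acts through a positive scalar operator
$$
(\Theta y)(t)=\int_{t_0}^te^{-(t-s)}y(s-\tau(s))\,ds .
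$$
Here $\tau$ is zero or one of the delays, and $y$ is taken to be zero before $t_0$. The initial function is read only during a bounded time interval, so it contributes additional terms of size at most $C'\|\phi\|t^{-\gamma}$. Constants $C'$ may depend on $\eta,\gamma,\omega,t_0$ and the network.

Call a function $\nu\ge0$ *slow* if $\nu(s)\le(t/s)^{3\gamma}\nu(t)$ for $t_0\le s\le t$. Since $t/s\le1+t-s$, a slow function satisfies $\Theta\nu\le\zeta\nu$, where
$$
\zeta=(1-\omega)^{-3\gamma}\int_0^\infty e^{-s}(1+s)^{3\gamma}\,ds\longrightarrow1\qquad(\gamma\to0).
$$
Compute a rational $\zeta_0>1$ with $\operatorname{spr}(\zeta_0Z)<1$. We consider only $\gamma$ for which $\zeta\le\zeta_0$.

Fix $T>t_0$ and put
$$
R=\max_{t_0\le t\le T}t^\gamma|w_o(t)|,\qquad\nu(t)=\tanh(Rt^{-\gamma}).
$$
By concavity of $\tanh$, the functions $\nu$ and $\nu^3$ are slow. So is $t^{-\gamma}$.

On $[t_0,T]$ we have $|f(w_o)|\le\nu$ and $|f(w_p)|\le|w_p|$. Iterating the integral inequalities for the neurons $p\ne o$ gives
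$$
|w_p(t)|\le C_1\eta\,\nu(t)+C'\|\phi\|t^{-\gamma}.\tag{16}
$$
The constant $C_1$ is computable from $(I-\zeta_0Z)^{-1}$ and the unscaled weights. It does not depend on $\eta$, $\gamma$, $t_0$, $T$ or the delays.

The function $s-\tanh s$ is increasing, 1-Lipschitz and at most $s^3/3$ for $s\ge0$. So (16) gives
$$
|w_p-f(w_p)|\le\tfrac13(C_1\eta\nu)^3+C'\|\phi\|t^{-\gamma}\qquad(p\ne o).
$$

Treat these differences as forcing terms, and eliminate the neurons $p\ne o$ by the Neumann series. Parallel chains belonging to one edge carry the same operators $\Theta$, so their matrix products add up to $X_e$. The principal term of $w_o$ is therefore
$$
\sum_{\text{returns}}\chi(\pi)\,\Theta_\pi Ef(w_o),
$$
where $\Theta_\pi$ is a composition of $3|\pi|$ operators $\Theta$. Each forcing term gains one factor $1/\eta$ on entering $o$. Hence
$$
|w_o(t)|\le\Big(\sum_{\text{returns}}\zeta^{3|\pi|}|\chi(\pi)|\Big)\nu(t)+C_2\eta^2\nu(t)^3+C'\|\phi\|t^{-\gamma}.\tag{17}
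$$
The constant $C_2$ is computable and independent of the same quantities as $C_1$. Choose $\eta$ with $C_2\eta^2\le1/6$. This choice does not require knowing $S$.

Suppose $S<1$. By dominated convergence, for small $\gamma$ the sum in (17) is at most some $\lambda\in[1/2,1)$. We also have
$$
\nu+\nu^3/3\le\operatorname{artanh}\nu=Rt^{-\gamma}.
$$
So (17) gives $R\le\lambda R+C'\|\phi\|$. This bounds $R$ by a multiple of $\|\phi\|$, independently of $T$. Together with (16), it proves (P). $\square$

## Appendix E: Proof of Theorem 6

We use the following consequence of the Tarski–Seidenberg theorem. A finite system of polynomial equations and inequalities with rational coefficients that has a real solution also has a real algebraic solution.

**Case $\kappa=1$.** Take a composition series of the $\mathcal M$-module $\mathbb A$. Each factor is one of the division algebras $\mathbb D_i$, on which $\mathcal M$ acts by left multiplications. In a suitable basis, every $X\in\mathcal M$ is therefore block triangular, and its diagonal blocks $X^{ii}$ are multiples of orthogonal matrices. A change of basis does not affect $\varrho$.

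All the blocks $K_{rp}(s)$ lie in $\mathcal M$. Define
$$
\mathcal N_{(i,r),(j,q)}=\sum_p\int_0^\infty\big\|(K_{rp}(s)B_{pq})^{ij}\big\|\,ds .
$$
This matrix is block triangular in $i,j$. Call its $n\times n$ diagonal blocks $N^{(i)}$.

By submultiplicativity, $\Gamma_k$ is at most the sum of the entries of $\mathcal N^k$. Norms multiply exactly on the diagonal blocks, so $\Gamma_k$ is at least the sum of the entries of $(N^{(i)})^k$, for each $i$. Thus
$$
\varrho=\max_i\operatorname{spr}N^{(i)}.
$$

The invariant flag can be chosen with algebraic coordinates. If $X^{ii}$ has size $m_i$, then $\|X^{ii}\|=|\det X^{ii}|^{1/m_i}$, which can be computed in any basis adapted to the flag. By (2), the matrices $N^{(i)}$ of a layered network have computable algebraic entries. Theorems 1 and 2 give (i).

**Realization of matrices.** Let $k\le\kappa$. Then $\mathcal M$ contains nonzero elements $E_{ij}$, $1\le i,j\le k$, with $E_{ij}E_{i'j'}=\delta_{ji'}E_{ij'}$. They can be chosen with algebraic entries.

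Write each of them as a sum of products of left multiplications with algebraic weights. Padding with $L_1=I$, we may give all the products a common length $\ell\ge2$. These data are fixed and lie in one number field. Replacing a rational $k\times k$ matrix $M$ by $\sum M_{ij}E_{ij}$ preserves products, and makes Step 1 of Appendix C applicable.

**Case $\kappa\ge3$.** Apply this realization to the graph in Step 2 of Appendix C. Place the coefficients and choose $\epsilon$ as in Step 3 there. Lemma 2 and (15) give (iii).

**Case $\kappa=2$.** We reduce from the NP-complete subset sum problem. Given positive integers $\alpha_1,\dots,\alpha_l,b$, it asks whether $z=\sum_iu_i\alpha_i-b$ vanishes for some $u\in\{0,1\}^l$.

Let $L$ be the least integer with $2^L>b+\sum\alpha_i$, and put $U(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix}$. The graph leaves $o$ by one edge with matrix $E=\operatorname{diag}(0,1)$. It continues through $l$ stages, the $i$-th of which has two parallel edges $U(0)$ and $U(\alpha_i)$. It then splits into three branches. The matrix of an edge to $o$ has zero first row, and its second row is given below.

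- The first branch has $L$ stages with parallel edges $U(0)$ and $U(-2^j)$, $0\le j<L$. It ends with the row $(1,-b-2)$.
- The second branch has $L$ stages with parallel edges $U(0)$ and $U(2^j)$, $0\le j<L$. It ends with the row $(1,-b+2)$.
- The third branch consists of three edges to $o$, with rows $c_k(1,-b-k)$ for $k=-1,0,1$.

No cycle avoids $o$, so (H1) holds. Condition (H2) holds because $u=0$ gives negative values in the first branch.

By (14) with $P=Q=2^L$, the sum of all $|\chi(\pi)|$ equals $\sum_u\Psi$ plus $\sigma$ times the number of solutions. The sum $\sum_u\Psi$ is computable in polynomial time. Indeed, $\Psi$ is quadratic in $z$, and for uniformly distributed $u$ the variable $z$ has mean $\frac12\sum\alpha_i-b$ and variance $\frac14\sum\alpha_i^2$.

Divide the edges into $o$ by $\sum_u\Psi+\sigma/2$. Then $S\ne1$, so (U), (P) and (B) coincide by Lemma 2. For $\sigma=-1$ they hold exactly when a solution exists. For $\sigma=1$ they hold exactly when none exists. The network is constructed in polynomial time, which proves (ii). $\square$
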